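# Sharp Dimension Dependence of Empirical Risk Minimization for Convex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ examples yields about $n^2$ pairs, but standard guarantees for convex pairwise learning treat it as $n/2$ independent pairs. We determine how much empirical risk minimization (ERM) gains from the rest. We consider convex $1$-Lipschitz losses on a compact convex subset of the unit ball of $\mathbb R^d$, with $3\le d\le n$. Let $\sigma^2\le4$ bound the variances of the Hoeffding projections of the excess loss and of a subgradient at the optimum. We show that the worst-case expected excess risk of ERM is
$$\frac{\sigma}{\sqrt n}+\frac1n+\min\Big\{\frac dn,\ \sigma\sqrt{\frac dn\log\Big(e+\frac d{n\sigma^2}\Big)}\Big\}+4^{-n/d},$$
up to an arbitrarily small relative error in the last exponent and constant factors depending on that error. The upper bound extends to any algorithm with a linear cost in its optimization error. The lower bound holds for all empirical minimizers simultaneously. For degenerate problems ($\sigma=0$), where uniform convergence cannot give better than $d/n$, ERM keeps the rate $1/n$ up to a sharp threshold at $d=2n/\log_2n$.

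## 1 Introduction

In ranking, metric learning and AUC maximization, a model is scored on pairs of examples. The empirical risk is then a U-statistic with about $n^2$ dependent terms, and it is commonly minimized by stochastic gradient descent (SGD) on random pairs.

Lei, Liu and Ying [16] analyzed this method through algorithmic stability. For convex nonsmooth losses, they obtained excess risk $O(n^{-1/2})$ from order $n^2$ small steps (their Theorem 7). They also gave a bound that improves when the loss has small variance (Theorem 2), and converted the optimization error of any algorithm into excess risk under strong convexity (Theorems 9 and 10). Their concentration arguments decouple the sample into $\lfloor n/2\rfloor$ disjoint pairs, which gives up any benefit from the other pairs.

We ask for the best variance-dependent conversion of optimization error into excess risk, assuming only convexity, Lipschitz continuity and a bounded domain. Our contributions are as follows.

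1. We prove a conversion that is linear in the optimization error and depends on the variance $\sigma^2$ of the Hoeffding projection. For degenerate problems and $d\le n$, its remainder is $O_\kappa(1/n+4^{-(1-\kappa)n/d})$ for every $\kappa\in(0,1)$. Under interpolation, $1/n$ improves to $d/n^2$.
2. We prove lower bounds for all $3\le d\le n$ and $\sigma\in[0,2]$ that match up to constants and the factor $1-\kappa$. Without interpolation, they hold for every empirical minimizer, and hence for SGD run to convergence.
3. We obtain a sharp threshold for degenerate problems in dimension $d=\lfloor an/\log_2n\rfloor$. For fixed $a<2$, the worst-case rate of ERM is $1/n$, and projected SGD attains it in $n^2$ steps. For fixed $a>2$, the rate of ERM is $n^{-2/a+o(1)}$.

Section 2 reviews related work and Section 3 formulates the problem. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The proofs are in the appendix.

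## 2 Related Work

We first discuss pairwise learning. Stability gives dimension-free bounds for regularized or early-stopped algorithms [15, 16]. Clémençon, Lugosi and Vayatis [7] showed that the variance relevant to ERM is that of the Hoeffding projection [11]. They bound the remaining degenerate U-process uniformly, which costs order $V/n$ for a class of VC dimension $V$. Later work also controls this process uniformly [14], and Papa et al. [18] study the variance of SGD on incomplete U-statistics. In our setting the supremum of the degenerate process can be of order $d/n$ (Theorem 4(c)), so a different argument is needed.

We next discuss pointwise convex learning. ERM can fail in high dimension [20], and Feldman [10] showed that dimension linear in $n$ suffices for failure. Burla and Livni [5] gave examples in linear dimension in which all empirical minimizers fail. Instability and overfitting of gradient methods are studied in [3, 17, 21]. The closest upper bound is that of Carmon, Livni and Yehudayoff [6], who proved that every empirical minimizer has excess risk $\widetilde O(d/n+n^{-1/2})$. Their bound does not improve with $\sigma$.

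Our proofs borrow several ideas. Subtracting a tangent at the optimum comes from [6]. The lower tail inequality is Janson's [12], in a Poisson form (see also [2]). The container lemma is a weighted version of arguments for counting independent sets [1, 13, 19]. The covering lemma adapts Dudley's approximation of convex bodies [9], and the large ghost sample comes from [8]. The lower bounds use spherical caps as in [10] and encode the sample in one coordinate as in [17].

## 3 Problem Formulation

### 3.1 Pairwise Learning and Stochastic Gradient Descent

Let $S=(z_1,\dots,z_n)$, $n\ge2$, and $Z,Z'$ be drawn independently from a distribution $\rho$ on $\mathcal Z$. For a symmetric kernel $h$ on $\mathcal Z^2$, write
$$Uh=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j),\qquad \mathbb Eh=\mathbb Eh(Z,Z'),\qquad \bar h(z)=\mathbb Eh(z,Z').$$
We call $\bar h$ the Hoeffding projection of $h$. For a loss $f_w=f(w;\cdot,\cdot)$, the population and empirical risks are $F(w)=\mathbb Ef_w$ and $F_S(w)=Uf_w$. Symmetrizing the loss changes neither, so we take $f_w$ to be symmetric.

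**Assumption 1 (Convexity and Lipschitz continuity).** The domain $\mathcal W$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. For all $z,z'$, the map $w\mapsto f(w;z,z')$ is convex and $1$-Lipschitz on $\mathbb R^d$.

Fix a minimizer $w^*$ of $F$ on $\mathcal W$, and let $\widehat{\mathcal W}_S$ be the set of minimizers of $F_S$ on $\mathcal W$. The excess risk and the optimization error are
$$\mathrm{exc}(w)=F(w)-F(w^*),\qquad \mathrm{opt}(w)=F_S(w)-\min_{\mathcal W}F_S.$$

**Definition 1 (Projected SGD).** Start at $w_1\in\mathcal W$. At step $t$, draw distinct indices $i_t,j_t$ uniformly and set
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-t^{-1/2}\nabla f(w_t;z_{i_t},z_{j_t})\big),$$
where $\nabla f$ is a subgradient. The output is $\bar w_T=T^{-1}\sum_{t\le T}w_t$.

This is Algorithm 1 of [16] with a projection added.

### 3.2 Variance and Degeneracy

**Assumption 2 (Projection variance).** There is a symmetric measurable selection $g(z,z')\in\partial f(w^*;z,z')$ such that, for all $w\in\mathcal W$,
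$$\langle\mathbb Eg,w-w^*\rangle\ge0,\qquad \mathrm{Var}\big(\bar f_w(Z)-\bar f_{w^*}(Z)\big)\le\sigma^2,\qquad \mathbb E\|\bar g(Z)-\mathbb Eg\|^2\le\sigma^2.$$

A selection with the first property always exists, because subdifferentiation commutes with expectation [4]. Thus Assumption 1 implies Assumption 2 with $\sigma=2$.

We call a problem *degenerate* if Assumption 2 holds with $\sigma=0$, and *interpolating* if it holds with $g=0$. For example, a problem is degenerate when $\rho$ is uniform on a finite abelian group and the loss depends on the pair only through $z-z'$.

For $\alpha>0$ and $\kappa\in[0,1)$, define
$$\Psi(\sigma,\alpha)=\min\Big\{\alpha,\ \sigma\sqrt{\alpha\log(e+\alpha/\sigma^2)}\Big\},\qquad R_\kappa(\alpha)=\frac\alpha n+\Psi(\sigma,\alpha)+4^{-(1-\kappa)/\alpha},$$
with $\Psi(0,\alpha)=0$. We write $C_\kappa$ for constants depending only on $\kappa$.

## 4 Upper Bounds for Convex Loss Functions

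### 4.1 Arbitrary Algorithms

Our first result holds uniformly over the domain. It is proved in Appendices A and B.

**Theorem 1 (High-probability bound).** *Let Assumptions 1 and 2 hold, let $\kappa,\delta\in(0,1)$, and set $\alpha=(d+\log(1/\delta))/n$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\mathrm{exc}(w)\le C_\kappa\big(\mathrm{opt}(w)+\|Ug-\mathbb Eg\|+R_\kappa(\alpha)\big).$$

The next theorem follows by integration (Appendix C).

**Theorem 2 (Excess risk bound).** *Let Assumptions 1 and 2 hold and let $\kappa\in(0,1)$. Every randomized algorithm $A$ with values in $\mathcal W$ satisfies*
$$\mathbb E[\mathrm{exc}(A(S))]\le C_\kappa\Big(\mathbb E[\mathrm{opt}(A(S))]+\frac\sigma{\sqrt n}+\frac1n+R_\kappa(d/n)\Big).$$
*For interpolating problems, the terms $\sigma/\sqrt n+1/n$ can be omitted.*

**Remark 1.** Theorem 10 of [16] requires strong convexity and involves the square root of the optimization error. Theorem 2 needs only convexity and is linear in that error. In exchange, it requires a bounded domain and depends on $d$. Theorem 4 shows that this dependence is necessary.

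**Remark 2.** For $\sigma=2$, the bound for ERM is $O(n^{-1/2}+d/n)$, which is the rate of [6] without logarithms. For $\sigma=0$, it is of order $1/n+d/n^2+4^{-(1-\kappa)n/d}$. The first two terms are the pointwise rate with $n^2$ independent examples, so the dependence among the pairs costs only the exponential term.

### 4.2 Stochastic Gradient Descent

**Corollary 3 (SGD).** *Under the assumptions of Theorem 2, projected SGD satisfies, for every $T$,*
$$\mathbb E[\mathrm{exc}(\bar w_T)]\le C_\kappa\Big(\frac1{\sqrt T}+\frac\sigma{\sqrt n}+\frac1n+R_\kappa(d/n)\Big).$$

**Remark 3.** No early stopping is required. For degenerate problems with $d\le an/\log_2n$ and fixed $a<2$, the budget $T=n^2$ of [16, Theorem 7] gives $O(1/n)$ in place of $O(n^{-1/2})$. In [16, Corollary 5], the rate $1/n$ requires smoothness and a small optimal risk.

## 5 Lower Bounds for Convex Loss Functions

### 5.1 General Problems

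The next theorem shows that each term of Theorem 2 is attained. The results of this section are proved in Appendix D.

**Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. For all $3\le d\le n$ and $\sigma\in[0,2]$, each statement below holds for some problem that has finite $\mathcal Z$ and satisfies Assumptions 1 and 2.*

*(a) The best empirical minimizer satisfies*
$$\mathbb E\min_{w\in\widehat{\mathcal W}_S}\mathrm{exc}(w)\ge c\Big(\frac\sigma{\sqrt n}+\frac1n+R_0(d/n)\Big).$$
*The same lower bound holds for $\liminf_{T\to\infty}\mathbb E[\mathrm{exc}(\bar w_T)]$.*

*(b) The problem is interpolating, and $\mathbb E\max_{w\in\widehat{\mathcal W}_S}\mathrm{exc}(w)\ge cR_0(d/n)$.*

*(c) Provided $d\ge C\log n$, the problem is degenerate and $\mathbb E\sup_{\mathcal W}(F-F_S)\ge cd/n$.*

**Remark 4.** Parts (a) and (b) limit every conversion of optimization error into excess risk that is valid for all algorithms. They are not minimax lower bounds, since regularization or early stopping can do better than ERM in high dimension.

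### 5.2 Degenerate Problems

Let $\mathcal E(n,d)$ be the supremum of the expected excess risk of ERM over degenerate problems satisfying Assumption 1, under any rule for breaking ties.

**Corollary 5 (Sharp threshold).** *Fix $a>0$ and let $d=\lfloor an/\log_2n\rfloor$. As $n\to\infty$,*
$$\mathcal E(n,d)=\Theta(1/n)\quad\text{if }a<2,\qquad\qquad \mathcal E(n,d)=n^{-2/a+o(1)}\quad\text{if }a\ge2.$$

**Remark 5.** In a degenerate problem, the excess loss of a fixed model, minus a centered tangent, is a regular weighted graph on $\mathcal Z$. The model looks optimal only if the sample is nearly an independent set. Unless the graph is very sparse, this has probability at most about $2^{-n}$, which a complete bipartite graph attains. Convexity leaves about $\varepsilon^{-d/2}$ distinguishable models with excess risk $\varepsilon$. The two quantities balance at $\varepsilon=4^{-n/d}$.

## 6 Conclusion

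For convex Lipschitz pairwise losses on bounded Euclidean domains, we determined how the worst-case excess risk of ERM depends on the sample size, the dimension and the projection variance. For degenerate problems, the rate $1/n$ persists up to the threshold $2n/\log_2n$.

Our bounds identify the base of the term $4^{-n/d}$, but not its subexponential prefactor. The exact behavior at the threshold remains open, as does the threshold for losses on three or more examples.

# Appendix

## A Auxiliary Lemmas

We use two standard counting facts.

- In a normed space of dimension at most $d$, any subset of a ball of radius $R$ contains an $s$-net of itself of size at most $(1+2R/s)^d$. Hence it splits into at most $(1+4R/s)^d$ sets of diameter at most $s$.
- For $0<s\le N$, the set $[N]=\{1,\dots,N\}$ has at most $(eN/s)^s$ subsets of size at most $s$.

The first lemma is a form of Janson's inequality.

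**Lemma A.1.** *Let $h\ge0$ be a bounded symmetric kernel and let $x>0$. With probability at least $1-2e^{-x}$,*
$$\mathbb Eh\le4Uh+4\sqrt{x\,\mathbb E[\bar h^2]/n}+4\sqrt{x\,\mathbb E[h^2]}/n.$$

*Proof.* Put $m=n/2$ and $v=\mathbb E[h^2]+n\mathbb E[\bar h^2]$. We may assume $v>0$. Extend $S$ to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $m$. Define
$$X=\sum_{i<j\le N}h(z_i,z_j),\qquad Y(z)=\sum_{i\le N}h(z,z_i),\qquad \varphi(\lambda)=\mathbb Ee^{-\lambda X}\quad(\lambda\ge0).$$
The Poisson identity $\mathbb E[Nu(N)]=m\mathbb E[u(N+1)]$, applied twice, gives
$$-\varphi'(\lambda)=\frac{m^2}2\,\mathbb E\Big[h(Z,Z')\,e^{-\lambda X}\,e^{-\lambda(h(Z,Z')+Y(Z)+Y(Z'))}\Big].$$
Applied once, it gives $\mathbb E[Y(z)e^{-\lambda X}]\le m\bar h(z)\varphi(\lambda)$, since adding a point cannot decrease $X$. Using $e^{-t}\ge1-t$, we obtain
$$-\varphi'(\lambda)\ge\tfrac{m^2}2(\mathbb Eh-\lambda v)\varphi(\lambda).$$
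Integrate and apply Chernoff's bound with $\lambda=t/v$. This yields
$$\Pr\big\{X\le\tfrac{m^2}2(\mathbb Eh-t)\big\}\le\exp\big(-n^2t^2/(16v)\big).$$
The event $N\le n$ is independent of $S$ and has probability at least $1/2$. On it, $X\le\frac{m^2}2\cdot4Uh$. Taking $t=4\sqrt{xv}/n$ proves the claim. $\square$

The second lemma places every sparse vertex set almost inside one of a few small sets, called containers. For a matrix $H$, write $H(A)=\sum_{i,j\in A}H_{ij}$.

**Lemma A.2.** *Let $p,q\in(0,1)$ and $\gamma>0$. Let $H$ be a symmetric $N\times N$ matrix with entries in $[0,b]$, where $b\le q^2\gamma N/2$. Suppose that $H(A)\ge\gamma N^2$ whenever $|A|\ge pN$. Then each $J\subseteq[N]$ can be assigned a set $\mathcal C(J)\subseteq[N]$ with $|\mathcal C(J)|<pN$ so that the following holds. Every $I\subseteq[N]$ with $H(I)\le q^2\gamma N^2$ has a subset $J$ satisfying*
$$|J|+|I\setminus\mathcal C(J)|\le6qN.$$

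*Proof.* Write $y_J(i)=\sum_{j\in J}H_{ij}$, and define
$$A=A(J)=\{i:y_J(i)\le q^2\gamma N\},\qquad \mathcal C(J)=\{i\in A:y_A(i)\le\gamma N/2\}.$$
Then $H(\mathcal C(J))\le\gamma N^2/2$, so $|\mathcal C(J)|<pN$.

Given $I$, put each of its elements in $J$ independently with probability $q$. Then $\mathbb E|J|\le qN$. Moreover, $y_J(i)$ has mean $qy_I(i)$ and variance at most $qby_I(i)$. Markov's inequality gives
$$\mathbb E|I\setminus A|\le\frac{qH(I)}{q^2\gamma N}\le qN.$$
If $y_I(i)>2q\gamma N$, Chebyshev's inequality gives $\Pr\{i\in A\}\le4b/(qy_I(i))$. Thus $y_I(i)\Pr\{i\in A\}\le2q\gamma N$ for every $i$. By symmetry of $H$,
$$\mathbb E\sum_{i\in I}y_A(i)=\mathbb E\sum_{i\in A}y_I(i)\le2q\gamma N^2.$$
The expected number of $i\in I$ with $y_A(i)>\gamma N/2$ is therefore at most $4qN$. Adding the three estimates shows that a suitable $J$ exists. $\square$

The third lemma supplies the exponent $d/2$. For a finite set $\Omega$, let $\|\cdot\|_1$ denote the average of the absolute values of the coordinates on $\mathbb R^\Omega$.

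**Lemma A.3.** *Let $\phi:\mathbb R^d\to\mathbb R^\Omega$ have convex $1$-Lipschitz coordinates. Let $V$ be a subset of the unit ball on which $\|\phi(w)\|_1\le R$, and let $0<s\le\min\{R,1\}$. Then $\phi(V)$ contains an $s$-net of itself in $\|\cdot\|_1$ of size at most $(225R/s^{3/2})^d$.*

*Proof.* Choose subgradients $\nabla\phi_\omega(w)$, and let $G(w)$ be their average over $\omega$. Since $\|w+G(w)\|\le2$, we can split $V$ into at most $(9/\sqrt s)^d$ cells on which $w+G(w)$ varies by at most $\sqrt s$.

Fix a cell and a point $v$ in it. For $w$ in the cell, write
$$\phi(w)=\phi(v)+\ell_w+r_w,\qquad \ell_w(\omega)=\langle\nabla\phi_\omega(v),w-v\rangle.$$
Convexity gives $r_w\ge0$ and
$$\|r_w\|_1\le\langle G(w)-G(v),w-v\rangle\le\tfrac14\|G(w)-G(v)+w-v\|^2\le s/4.$$
The vectors $\ell_w$ lie in a subspace of dimension at most $d$ and have norm at most $3R$. Split the cell into at most $(25R/s)^d$ parts on which $\ell_w$ varies by at most $s/2$. On each part, $\phi$ varies by at most $s$. Choose one point from each nonempty part. $\square$

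## B Proof of Theorem 1

Define
$$k_w=\tfrac16\big(f_w-f_{w^*}-\langle g-\mathbb Eg,w-w^*\rangle\big),\qquad \mu(w)=\mathbb Ek_w=\mathrm{exc}(w)/6.$$
The kernel $k_w$ is convex and $\frac12$-Lipschitz in $w$, and it vanishes at $w^*$. For $w\in\mathcal W$, the subgradient inequality gives $6k_w\ge\langle\mathbb Eg,w-w^*\rangle\ge0$. Therefore, on $\mathcal W$,
$$0\le k_w\le1,\qquad \mathrm{Var}(\bar k_w(Z))\le\sigma^2,\qquad 6Uk_w\le\mathrm{opt}(w)+2\|Ug-\mathbb Eg\|.$$
It suffices to prove that, with probability at least $1-\delta$,
$$\mu(w)\le C_\kappa\big(Uk_w+R_\kappa(\alpha)\big)\quad\text{for all }w\in\mathcal W.\tag{B.1}$$

Choose $\tau\le1/40$ with $1/\tau$ an integer, small enough that
$$(e^3/\tau^5)^\tau(1/2+10\tau)^{1-\tau}\le2^{-(1-\kappa)}.\tag{B.2}$$
This is possible because the left side tends to $1/2$ as $\tau\to0$. Set
$$p=\frac12+10\tau,\qquad q=\frac{\tau^2}6,\qquad \theta=\min\Big\{\frac{q^2\tau}2,\ 8^{-1/(2\tau)}\Big\},\qquad c_0=\frac12\Big(\frac\tau{60}\Big)^2.$$
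These constants depend only on $\kappa$. If $\alpha>c_0$, then $R_\kappa(\alpha)\ge4^{-1/c_0}$ and (B.1) is trivial. Assume $\alpha\le c_0$, and write
$$b=e^{1-c_0/\alpha},\qquad \Psi=\Psi(\sigma,\alpha).$$
We treat the values of $k_w$ above and below $b$ separately.

### B.1 Large Values

**Lemma B.1.** *With probability at least $1-\delta/2$, every $w\in\mathcal W$ satisfies*
$$\mathbb E(k_w-b)_+\le\tau\mu(w)+C_\kappa\big(Uk_w+\Psi+\alpha/n\big).$$

*Proof.* For $j\ge0$, let $r_j=e^{1-2^j}$, and let $\chi_j(t)$ be the length of $[0,t]\cap[r_{j+1},r_j]$. Take an $(r_{j+1}/4)$-net of $\mathcal W$ of size at most $(9/r_{j+1})^d\le e^{4\cdot2^jd}$.

For every $j$ and every point $v$ of the $j$-th net, apply Lemma A.1 to $\chi_j(k_v+r_{j+1}/4)$ with $x=8\cdot2^jn\alpha$. Since $n\alpha=d+\log(1/\delta)$, the total failure probability is at most
$$2\sum_{j\ge0}e^{-4\cdot2^jn\alpha}\le2\delta\sum_{j\ge0}e^{-4\cdot2^j}\le\delta/2.$$
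Assume that all these inequalities hold.

Fix $w$ and write $\mu=\mu(w)$. Let $h_j$ be the kernel attached to the nearest point of the $j$-th net. Then
$$\chi_j(k_w)\le h_j\le\chi_j(k_w+r_{j+1}/2)\le\big|[0,k_w]\cap[r_{j+1}/2,r_j]\big|.$$
No point belongs to more than two of the intervals $[r_{j+1}/2,r_j]$. Hence $\sum_jh_j\le2k_w$ and $h_j\le\min\{k_w,r_j\}$. In particular,
$$\mathbb E[h_j^2]\le r_j\mu,\qquad \mathbb E[\bar h_j^2]\le\min\{r_j\mu,\ \mu^2+\sigma^2\}.$$

Choose an integer $J\ge0$ with $c_0\le2^J\alpha\le2c_0$. Then $r_J\le b$, so $(k_w-b)_+\le\sum_{j<J}h_j$. Summing the inequalities from Lemma A.1 gives
$$\mathbb E(k_w-b)_+\le8Uk_w+12\mu\sum_{j<J}\sqrt{2^j\alpha}+12\Sigma+12\sqrt{\mu\alpha/n}\sum_{j\ge0}\sqrt{2^jr_j},\tag{B.3}$$
where
$$\Sigma=\sum_{j\ge0}\sqrt{2^j\alpha}\,\min\{\sqrt{r_j\mu},\sigma\}.$$
The second term of (B.3) is at most $30\mu\sqrt{2^J\alpha}\le\tau\mu/2$. The last series is an absolute constant.

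We claim that $\Sigma\le C(\Psi+\sqrt{\mu\Psi})$ for an absolute constant $C$. This is trivial if $\sigma=0$. If $\Psi=\alpha$, it follows by using the first entry of each minimum. Otherwise $\Psi=\sigma\sqrt{\alpha\Lambda}$, where $\Lambda=\log(e+\alpha/\sigma^2)\ge1$. The terms with $2^j\le\Lambda$ sum to at most $C\sigma\sqrt{\alpha\Lambda}$. Since $e^{-\Lambda/2}\le\sigma/\sqrt\alpha$, the other terms sum to at most
$$\sqrt{\mu\alpha}\,e^{-\Lambda/4}\sum_{j\ge0}\sqrt{e2^j}\,e^{-2^j/4}\le C\sqrt{\mu\sigma\sqrt\alpha}\le C\sqrt{\mu\Psi}.$$
This proves the claim. Finally, the arithmetic-geometric mean inequality bounds the terms containing $\sqrt\mu$ by $\tau\mu/2+C_\kappa(\Psi+\alpha/n)$. $\square$

### B.2 Small Values

For $\varepsilon>0$, define the deterministic set
$$V_\varepsilon=\big\{w\in\mathcal W:\ \varepsilon\le\mu(w)\le2\varepsilon,\ \ \mathbb E(k_w-b)_+\le2\tau\mu(w)\big\}.$$

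**Lemma B.2.** *If $\varepsilon\le1$, $\sigma\le\theta\varepsilon$ and $b\le\theta\varepsilon n$, then*
$$\Pr\{\exists w\in V_\varepsilon:Uk_w<\theta\varepsilon\}\le(C_\kappa/\varepsilon)^{d/2}\,2^{-(1-\kappa)n}.$$

*Proof.* **Step 1: few examples have large degree.** Let $X_w=\{i\in[n]:\bar k_w(z_i)>5\varepsilon\}$. Take an $\varepsilon$-net of $V_\varepsilon$ of size at most $(3/\varepsilon)^d$. If $v$ is the net point nearest to $w\in V_\varepsilon$, then $i\in X_w$ implies $\bar k_v(z_i)>4\varepsilon$. For fixed $v$ and $i$, the latter event has probability at most $\theta^2$ by Chebyshev's inequality. Thus
$$\Pr\{\exists w\in V_\varepsilon:|X_w|>\tau n\}\le\min\big\{1,(3/\varepsilon)^d2^n\theta^{2\tau n}\big\}\le(3/\varepsilon)^{d/2}2^{-n},\tag{B.4}$$
where we used $\theta^{2\tau}\le1/8$ and $\min\{1,t\}\le\sqrt t$.

Let $E$ be the event that the event of the lemma occurs and the event in (B.4) does not.

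**Step 2: a large ghost sample.** Extend $S$ to $N=n/\tau$ independent examples. For $w\in\mathcal W$ and $X\subseteq[N]$, define
$$K^{w,X}_{ij}=k_w(z_i,z_j)\,\mathbf 1\{i\ne j,\ i\notin X,\ j\notin X\},\qquad H^{w,X}_{ij}=\min\{K^{w,X}_{ij},b\}.$$
Let $V(X)$ be the set of $w\in\mathcal W$ such that

- (i) $K^{w,X}([N])\le20\varepsilon N^2$;
- (ii) $H^{w,X}(A)\ge\tau\varepsilon N^2$ for all $A\subseteq[N]$ with $|A|\ge pN$.

For an $n$-element set $I\subseteq[N]$, let $E_I$ be the event that
$$K^{w,X}(I)\le\theta\varepsilon N^2\quad\text{for some $X$ with $|X|\le\tau n$ and some }w\in V(X).$$
We show that $\Pr(E)\le2\Pr(E_{[n]})$.

Fix $S\in E$ and a witness $w\in V_\varepsilon$. By continuity, $w$ can be chosen measurably from a countable dense subset of $V_\varepsilon$. Put $X=X_w$ and $\mu=\mu(w)$. We already have $|X|\le\tau n$ and $K^{w,X}([n])\le\theta\varepsilon N^2$. It remains to show that (i) and (ii) each hold with conditional probability at least $3/4$.

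The entries of $K^{w,X}$ within $[n]$ have average at most $\theta\varepsilon$. Every other entry has conditional mean at most $5\varepsilon$. Markov's inequality gives (i).

For (ii), let $\mathcal G=[N]\setminus[n]$ and $m=|\mathcal G|$. Then $m-1\ge n$ and $m(m-1)\ge N^2/2$. For $i\in\mathcal G$, let $D_i=(m-1)^{-1}\sum_{j\in\mathcal G}H^{w,X}_{ij}$. Separating the sampling error, the truncation error and the deviation of $\bar k_w$ gives
$$\mathbb E\big[|D_i-\mu|\,\big|\,S\big]\le\sqrt{b\mu/(m-1)}+2\tau\mu+\sigma\le4\tau\mu.$$
With conditional probability at least $3/4$, we therefore have $\sum_{i\in\mathcal G}|D_i-\mu|\le16\tau\mu m$.

On this event, let $|A|\ge pN$ and $B=A\cap\mathcal G$. Then $|B|\ge(1/2+9\tau)m$. The weight between $B$ and $\mathcal G\setminus B$ is at most the total degree of $\mathcal G\setminus B$ within $\mathcal G$. Hence
$$H^{w,X}(A)\ge(m-1)\Big(\sum_{i\in B}D_i-\sum_{i\in\mathcal G\setminus B}D_i\Big)\ge(18\tau-16\tau)\mu\,m(m-1)\ge\tau\varepsilon N^2.$$
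This proves (ii).

**Step 3: counting sparse subsets.** By exchangeability, $\Pr(E_I)$ does not depend on $I$. We may therefore fix $z_1,\dots,z_N$ and bound the proportion of sets $I$ for which $E_I$ holds.

There are at most $(e/\tau^2)^{\tau n}$ choices of $X$. For each, apply Lemma A.3 to $w\mapsto K^{w,X}$ on $V(X)$, with $\Omega=[N]^2$, $R=20\varepsilon$ and $s=\theta\varepsilon$. This gives at most $(C_\kappa/\varepsilon)^{d/2}$ net points, all in $V(X)$. If $E_I$ holds, then some $X$ and some net point $v$ satisfy
$$H^{v,X}(I)\le K^{v,X}(I)\le2\theta\varepsilon N^2\le q^2\tau\varepsilon N^2.$$

Lemma A.2 applies to $H^{v,X}$ with $\gamma=\tau\varepsilon$, by (ii) and the inequality $b\le\theta\varepsilon n\le q^2\gamma N/2$. Since $6qN=\tau n$, the set $I$ has at most $\tau n$ elements outside one of at most $(e/\tau^2)^{\tau n}$ containers. Each container has size less than $pN$.

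Fix a container and draw the elements of a uniform $I$ in order. There are at most $(e/\tau)^{\tau n}$ choices of exceptional positions. All other positions fall in the container with probability at most $p^{(1-\tau)n}$. Multiplying these bounds and using (B.2), we obtain
$$\Pr(E_{[n]})\le(C_\kappa/\varepsilon)^{d/2}(e^3/\tau^5)^{\tau n}p^{(1-\tau)n}\le(C_\kappa/\varepsilon)^{d/2}2^{-(1-\kappa)n}.$$
Combining this with Step 2 and (B.4) proves the lemma. $\square$

### B.3 Combining the Two Ranges

*Proof of Theorem 1.* We first show that
$$\min\{\sigma,b\}\le(2e/c_0)\Psi.\tag{B.5}$$
Assume $\sigma>0$, and put $y=e^{-c_0/(2\alpha)}$. Then $y\le2\alpha/c_0$ and $b=ey^2$.

- If $\sigma\le\sqrt\alpha\,y$, then $\alpha\log(e+\alpha/\sigma^2)\ge c_0$ and $\alpha\ge c_0\sigma/2$. Hence $\Psi\ge c_0\sigma/2$.
- Otherwise, $\Psi\ge\alpha y\ge c_0y^2/2=c_0b/(2e)$.

This proves (B.5).

For $i\ge0$, let $\varepsilon_i=2^iLR_\kappa(\alpha)$, where $L\ge2e/(c_0\theta)$ depends only on $\kappa$. Suppose that $V_{\varepsilon_i}$ contains a point $w$. Then $\varepsilon_i\le1$. Also $\mu(w)\le b+2\tau\mu(w)$, so $b\ge\varepsilon_i/2>\theta\varepsilon_i$. Since (B.5) gives $\min\{\sigma,b\}\le\theta\varepsilon_i$, we get $\sigma\le\theta\varepsilon_i$. Finally, $b\le e\alpha/c_0\le\theta\varepsilon_in$.

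Thus Lemma B.2 applies to every nonempty $V_{\varepsilon_i}$. Since $1\le d\le n\alpha$, for large enough $L$ the total failure probability is at most
$$\sum_{i\ge0}\Big(\frac{C_\kappa4^{-(1-\kappa)/\alpha}}{\varepsilon_i}\Big)^{n\alpha/2}\le\sum_{i\ge0}\Big(\frac{C_\kappa}{2^iL}\Big)^{n\alpha/2}\le\frac{e^{-n\alpha}}2\le\frac\delta2.$$

Exclude these events and the failure event of Lemma B.1. Every $w\in\mathcal W$ then falls into one of three cases.

- If $\mu(w)<\varepsilon_0$, then (B.1) is immediate.
- If $\mathbb E(k_w-b)_+>2\tau\mu(w)$, then (B.1) follows from Lemma B.1.
- Otherwise $w\in V_{\varepsilon_i}$ for some $i$, and $Uk_w\ge\theta\varepsilon_i\ge\theta\mu(w)/2$.

This proves (B.1). $\square$

## C Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Expanding the square, with disjoint pairs contributing zero, gives
$$\mathbb E\|Ug-\mathbb Eg\|^2=\frac{4(n-2)\,\mathbb E\|\bar g-\mathbb Eg\|^2+2\,\mathbb E\|g-\mathbb Eg\|^2}{n(n-1)}\le\frac{4\sigma^2}n+\frac4{n^2}.$$
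The left side is zero for interpolating problems.

Apply Theorem 1 with $\kappa/2$ and integrate over $\delta$. It remains to show that
$$\mathbb ER_{\kappa/2}\big((d+X)/n\big)\le C_\kappa R_\kappa(d/n)$$
for a standard exponential variable $X$. For $t\ge1$, we have $\Psi(\sigma,t\alpha)\le t\Psi(\sigma,\alpha)$. So the first two terms of $R$ grow by a factor of at most $\mathbb E(1+X/d)\le2$.

For the third term, let $d_1=\max\{d,\sqrt n\}$ and split according to whether $X\le\kappa d_1/2$. Its expectation is at most
$$4^{-(1-\kappa)n/d_1}+e^{-\kappa\sqrt n/2}\le4^{-(1-\kappa)n/d}+C_\kappa/n^2.$$
This is at most $C_\kappa R_\kappa(d/n)$. $\square$

*Proof of Corollary 3.* On a domain of diameter $2$, online gradient descent with nonincreasing steps $\eta_t$ and gradients of norm at most $1$ has regret at most $2/\eta_T+\frac12\sum_{t\le T}\eta_t$ [22]. Given $S$, the sampled loss is unbiased for $F_S$. Convexity then gives $\mathbb E[\mathrm{opt}(\bar w_T)\mid S]\le3/\sqrt T$, and Theorem 2 applies. $\square$

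## D Proofs on Lower Bounds

### D.1 From Graphs to Learning Problems

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. on a finite set, and let $\chi$ be a symmetric $\{0,1\}$-valued kernel on that set. Define
$$p=\mathbb E\chi,\qquad \nu^2=\mathrm{Var}(\bar\chi(\zeta)),\qquad \pi=\Pr\{\chi(\zeta_i,\zeta_j)=0\text{ for all }i<j\le n\}.$$

**Lemma D.1.** *Let $d\ge3$, $p>0$ and $0<\beta\le\pi^{2/(d-2)}/8$. There is a problem with finite $\mathcal Z$ satisfying Assumptions 1 and 2 with $\sigma=\beta\nu$ such that, with probability at least $1/2$, every empirical minimizer has excess risk at least $\beta p/4$. There is also an interpolating problem for which this holds with "some" in place of "every".*

*Proof.* **Step 1: caps.** A maximal $\sqrt{8\beta}$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $(8\beta)^{-(d-2)/2}$ points. Lift it to the upper unit hemisphere in $\mathbb R^{d-1}$, and call the result $\mathcal U$. Distances do not decrease, and $|\mathcal U|\ge1/\pi$.

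An example is a vector $z=(z_u)_{u\in\mathcal U}$ of independent copies of $\zeta$. Put $\chi_u(z,z')=\chi(z_u,z'_u)$ and
$$f^0(x;z,z')=\max_{u\in\mathcal U}\chi_u(z,z')\big(\langle u,x\rangle-1+\beta\big)_+.$$
If $\|x\|\le1$ and the positive part for $u$ is nonzero, then $\|x-u\|<\sqrt{2\beta}$. This happens for at most one $u$. In particular, $f^0(u;\cdot,\cdot)=\beta\chi_u$. Also $f^0(0;\cdot,\cdot)=0$.

Call $u$ *free* if $U\chi_u=0$. These events are independent over $u$, so a free $u$ exists with probability at least $1-(1-\pi)^{1/\pi}\ge1/2$.

**Step 2: steering the minimizers.** Let $\mathcal Y$ consist of all possible values of $y_S=(U\chi_u)_{u\in\mathcal U}$, together with $y_0=(p,\dots,p)$. Since $\mathcal Y$ is finite, there is a probability vector $\omega$ for which $t(y)=\langle\omega,y\rangle$ is injective on $\mathcal Y$.

Let $x(y)$ be some $u$ with $y_u=0$, or $0$ if there is none. Choose $\gamma\in(0,1]$ with $2\gamma\le(t(y)-t(y'))^2$ for all distinct $y,y'\in\mathcal Y$, and define
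$$\psi(x,s)=\max_{y\in\mathcal Y}\big\{2t(y)s-t(y)^2+\gamma\|x-x(y)\|\big\}.$$
For each $y\in\mathcal Y$,
$$\psi(x,s)-2t(y)s+t(y)^2\ge\gamma\|x-x(y)\|.\tag{D.1}$$
By the choice of $\gamma$, both sides vanish at $(x(y),t(y))$.

Let $h=\sum_u\omega_u\chi_u$ and $\lambda\in\{0,\beta/2\}$. On the domain $\{\|x\|\le1\}\times[0,1]$, use the convex loss
$$f((x,s);z,z')=f^0(x;z,z')+\lambda\big(\psi(x,s)-2s\,h(z,z')\big).$$
It is $2$-Lipschitz. We have $Uh=t(y_S)$, and the empirical risk of $f^0$ is nonnegative and vanishes at $x(y_S)$. By (D.1), the point $(x(y_S),t(y_S))$ minimizes $F_S$. If $\lambda>0$, every minimizer has $x=x(y_S)$.

Similarly, $\mathbb Eh=p=t(y_0)$ and $x(y_0)=0$. So $w^*=(0,p)$ minimizes $F$, and $\mathrm{exc}(x,s)\ge\mathbb Ef^0(x;Z,Z')$. At any $u\in\mathcal U$, the right side equals $\beta p$.

**Step 3: the assumptions.** By (D.1) with $y=y_0$, the vector $g=(0,2\lambda(p-h))$ is a subgradient at $w^*$. It has mean zero, and it vanishes when $\lambda=0$.

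The projections of $h$ and of $f^0(x;\cdot,\cdot)$ have standard deviations at most $\nu$ and $\beta\nu$, respectively. Hence Assumption 2 holds with $\sigma=2\beta\nu$. Finally, halve the domain and replace $f(w)$ by $f(2w)/4$. This gives Assumption 1, gives Assumption 2 with $\sigma=\beta\nu$, and divides excess risks by four. $\square$

### D.2 Proof of Theorem 4

Write $\alpha=d/n\le1$, and note that $d-2\ge d/3$. For (a) and (b), it suffices to treat each term separately and then select the problem for the largest term.

**The term $d/n^2$.** Let $\zeta$ be uniform on $[m]$, where $m=\lceil2n^2/d\rceil\ge2n$, and let $\chi(\zeta,\zeta')=\mathbf 1\{\zeta=\zeta'\}$. Then $\nu=0$, $p\ge d/(3n^2)$ and
$$\pi=\prod_{i<n}(1-i/m)\ge e^{-n^2/m}\ge e^{-d/2}.$$
Apply Lemma D.1 with $\beta=e^{-3}/8$.

**The term $4^{-n/d}$.** If $d<\sqrt n$, this term is $O(n^{-2})$ and the preceding problem suffices. Otherwise, let $\zeta$ be a uniform sign and $\chi(\zeta,\zeta')=\mathbf 1\{\zeta\ne\zeta'\}$. Then $\nu=0$, $p=1/2$ and $\pi\ge2^{-n}$. Apply Lemma D.1 with $\beta=4^{-n/(d-2)}/8$, and use
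$$\frac n{d-2}\le\frac nd+\frac{6n}{d^2}\le\frac nd+6.$$

**The term $\Psi(\sigma,\alpha)$.** Assume $\sigma>0$ and put $\Lambda=\log(e+\alpha/\sigma^2)$. If $\alpha\Lambda>12$, then $\sigma^2\le2\alpha e^{-\Lambda}$. Hence
$$\Psi\le\sqrt{2\Lambda}\,e^{-\Lambda/2}\le2e^{-\Lambda/4}\le2\cdot4^{-1/\alpha},$$
and the preceding case suffices.

Otherwise, let $\zeta$ be Bernoulli with mean $q=\alpha\Lambda/24\le1/2$, and let $\chi(\zeta,\zeta')=\max\{\zeta,\zeta'\}$. Then $p\ge q$, $\nu^2\le q$ and $\pi\ge e^{-2qn}$. Therefore
$$\pi^{2/(d-2)}\ge e^{-\Lambda/2}\ge\tfrac12\min\{1,\sigma/\sqrt\alpha\}.$$
Apply Lemma D.1 with
$$\beta=\min\Big\{\frac1{16},\ \frac\sigma{16\sqrt\alpha},\ \frac\sigma{\sqrt q}\Big\}.$$
We have $\beta\nu\le\sigma$ and $\beta p\ge\Psi/384$. This completes (b) and gives the term $R_0(d/n)$ in (a).

**The terms $1/n$ and $\sigma/\sqrt n$.** Let the examples be uniform signs, and put $Y=\sum_iz_i$. The event $Y\le-\sqrt{2n}$ has positive probability for each $n\ge2$. By the central limit theorem, its probability is bounded below uniformly in $n$.

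On a coordinate segment $[-1,1]$, use the loss $w(t+h(z,z'))/2$ with either
$$(t,h)=\Big(\frac1n,\ -zz'\Big)\qquad\text{or, if }\sigma>0,\qquad(t,h)=\Big(\frac\sigma{2\sqrt n},\ \frac{\sigma(z+z')}4\Big).$$
Both problems satisfy the assumptions with $w^*=-1$, and the first is degenerate. The respective values of $Uh$ are $(n-Y^2)/(n(n-1))$ and $\sigma Y/(2n)$. On the event above, $Uh<-t$. The unique empirical minimizer is then $w=1$, whose excess risk is $t$.

**SGD.** For each $S$, Appendix C shows that $\mathrm{opt}(\bar w_T)\to0$ in probability. By compactness and continuity, $\mathrm{dist}(\bar w_T,\widehat{\mathcal W}_S)\to0$ in probability, and hence in mean. Since $F$ is Lipschitz, this completes (a).

**Part (c).** Use the construction of Lemma D.1 with uniform signs, $\chi=\mathbf 1\{\zeta\ne\zeta'\}$, $\lambda=0$ and $\beta=1/(8e^2)$. The condition relating $\beta$ to $\pi$ was needed only for the existence of a free point. So this problem is degenerate, and $|\mathcal U|\ge e^{d-2}$.

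Let $Y_u$ be the sum of the $u$-th coordinates of the $n$ examples. Before rescaling, at $x=u$ we have
$$F-F_S=\frac\beta2\cdot\frac{Y_u^2-n}{n(n-1)}.$$
Choose an integer $y\in[\sqrt{nd}/4,\sqrt{nd}/2]$ with the parity of $n$. Let $\mathsf H$ be the binary entropy in nats. The standard bounds $\binom nj\ge e^{n\mathsf H(j/n)}/(n+1)$ and $\log2-\mathsf H((1+t)/2)\le t^2$ give
$$\Pr\{Y_u=y\}\ge\frac{e^{-y^2/n}}{n+1}\ge\frac{e^{-d/4}}{n+1}\ge\frac1{|\mathcal U|}$$
when $d\ge C\log n$ and $C$ is large enough. The $Y_u$ are independent, so with probability at least $1/2$ one of them equals $y$. The supremum of $F-F_S$ is then at least $cd/n$. It is always nonnegative, because $F-F_S$ vanishes at $x=0$. $\square$

### D.3 Proof of Corollary 5

For $\sigma=0$ and $3\le d\le n$, Theorems 2 and 4(a) give
$$c\big(1/n+4^{-n/d}\big)\le\mathcal E(n,d)\le C_\kappa\big(1/n+4^{-(1-\kappa)n/d}\big).$$
For the stated dimension, $4^{-n/d}=n^{-2/a+o(1)}$. If $a<2$, choose $\kappa$ with $2(1-\kappa)/a>1$. If $a\ge2$, take logarithms, let $n\to\infty$, and then let $\kappa\to0$. $\square$
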